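\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bF}{\mathbb F}
\newcommand{\bL}{\mathbb L}
\newcommand{\bB}{\mathbb B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\rd}{{\rm d}}
\newcommand{\e}{\varepsilon}
\newcommand{\step}[1]{\smallskip\par$\mathbf{#1^0.}$\;}
\newcommand{\head}[1]{\smallskip\par\noindent{\bf #1}\;}

\begin{document}

\title[High confidence estimation of the $\bL_2$-norm]{Estimation of the $\bL_2$-norm of a probability density with high confidence. The required order of a $U$-statistic.}
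\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the $\bL_2$-norm of a bounded density from an anisotropic Nikolskii class when the error bound must hold with probability $1-e^{-t}$. Let $n^{-z}$, $z<1/2$, be the minimax rate under quadratic risk. We show that the best possible accuracy is $(\sqrt t/n)^z+\sqrt{t/n}$ for all $1\le t\le n$, and we determine how much of it is available to $U$-statistics. For $t$ up to any power of $n$ below the point where these two terms meet, the best $U$-statistic of order $K$, with arbitrary kernels, gives accuracy of exact order
$$
\Big[\frac1n\Big(\sqrt t+\frac{t}{K\ln n}\Big)\Big]^z .
$$
In this range kernel estimators are therefore optimal if and only if $t=O(\ln^2n)$. Beyond this level, an order proportional to $\sqrt t/\ln n$ is necessary and sufficient, although the squared norm is a quadratic functional. We also show that adaptation to the smoothness costs nothing once $t\ge\ln\ln n$.
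\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent random vectors in $\bR^d$ with density $f$, and let $\bP_f$ denote their joint law. The quantity to be estimated is $\|f\|_2$. For a set of densities $\bF$ and $t\ge1$, the \emph{deviation} of an estimator $\widetilde N$ and the \emph{minimax deviation} are
$$
\cD_n[\widetilde N,t]=\inf\Big\{\e>0:\ \sup_{f\in\bF}\bP_f\big(|\widetilde N-\|f\|_2|>\e\big)\le e^{-t}\Big\},
\qquad \cD_n(t)=\inf_{\widetilde N}\cD_n[\widetilde N,t].
$$

\head{Minimax estimation of $\bL_2$-norm.}
Throughout, $\bF$ is the set of densities in $\mathbb N_{\vec r,d}(\vec\beta,\vec L)\cap\bB_\infty(Q)$. The first set is an anisotropic Nikolskii class, defined in Section \ref{sec:main}, and $\bB_\infty(Q)=\{f:\|f\|_\infty\le Q\}$. As in \cite{GL2,CGL2}, we assume that $\vec r\in[1,2]^d\cup[2,\infty]^d$. Put
$$
\frac1{p_j}=\max\Big(\frac1{r_j},1-\frac1{r_j}\Big),\qquad
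\frac1\upsilon=\sum_{j=1}^d\frac1{\beta_jp_j},\qquad z=\frac{\upsilon}{1+\upsilon}.
$$
Goldenshluger and Lepski \cite{GL1,GL2} proved that the minimax rate under quadratic risk is $n^{-\min(z,1/2)}$. It is attained by $|S|^{1/2}$, where $S$ is a kernel $U$-statistic of order two.

\head{Adaptive estimation and deviations of $U$-statistics.}
Cleanthous, Georgiadis and Lepski showed that no estimator attains this rate on all the classes at once \cite{CGL1}. They obtained the rate $(\sqrt{\ln n}/n)^z$, $z<1/2$, by selecting from a family of kernel estimators \cite{CGL2}.

Their analysis requires deviation bounds with $t\asymp\ln n$. The general inequalities for $U$-statistics \cite{GLZ,HRB} lead to the accuracy $(t/n)^z$, which is too crude for this purpose. A new inequality in \cite[Section 4]{CGL2} replaces it, for $t\asymp\ln n$, by $(\sqrt t/n)^z$. One may wonder how far in $t$ this improvement persists, and what should replace the kernel estimator when it stops.

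\begin{definition}\label{def:order}
A statistic $S$ has order at most $K$ if
$$
S=\sum_{I\subseteq\{1,\ldots,n\},\ |I|\le K}H_I(X_i,\,i\in I)
$$
for some measurable real functions $H_I$. We denote by $\cD_{n,K}(t)$ the infimum of $\cD_n[\,|S|^{1/2},t]$ over all such $S$.
\end{definition}

The kernels $H_I$ may depend on $n$, $t$ and $\bF$, and they need not be integrable. Ordinary, decoupled and incomplete $U$-statistics are all covered. In particular, every member of the family of kernel estimators in \cite{CGL2} corresponds to $K=2$, while $\cD_{n,n}=\cD_n$. The problem treated here is the following:
\begin{quote}
how large must $K$ be in order that $\cD_{n,K}(t)\asymp\cD_n(t)$, and what is lost if $K$ is smaller?
\end{quote}
Let $z<1/2$ and $0<\theta<\frac{1-2z}{1-z}$. Our main result implies that, uniformly in $1\le t\le n^\theta$ and $2\le K\le n$,
\begin{equation}\label{eq:main}
\cD_{n,K}(t)\asymp\varphi_{n,K}(t):=\Big[\frac1n\Big(\sqrt t+\frac t{K\ln n}\Big)\Big]^z .
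\end{equation}
Thus statistics of order $K$ are optimal down to error probabilities $\exp\{-O(K^2\ln^2n)\}$, and no further.

\head{Related results.}
A gain from $t$ to $\sqrt t$ is known in testing the uniformity of a discrete distribution. So is the fact that the usual quadratic statistics are not optimal there at small error probabilities; see \cite{HM,DGPP,GP}. For the $\ell_2$-norm of a discrete distribution, Adar \cite{Adar} studies instance-optimal estimation, and Sk\'orski \cite{Sk} proves high confidence bounds and optimality results for the plain collision count. In that model an atom of mass $t/n$ stays unseen with probability about $e^{-t}$, so an error of order $t/n$ cannot be avoided in general. Bounded densities put much less mass on a small cell, and this leaves room for improvement. We know of no earlier result that relates the confidence level to the order of a $U$-statistic as in (\ref{eq:main}).

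Several of our tools are borrowed. Trimming is analysed as for the trimmed mean \cite{LM}, and the selection rule is of the type introduced in \cite{LaM}. Damping by Chebyshev polynomials was used for another purpose in \cite{WY}, and the martingale approach to $U$-statistics appears in \cite{HRB}. Priors with matching moments go back to \cite{LNS}. Ours are built on the nodes $1,4,9,\ldots$, following \v Spalek \cite{Sp}. The fast decay of such weights was exploited in the study of approximate degree in \cite{BKT}.

\head{Notation.}
Constants $c,C,\ldots$, and those implied by $\lesssim$ and $\asymp$, never depend on $n$, $t$, $K$, $f$ or the bandwidth. All statements are for $n\ge n_0$, and the same convention applies to $n_0$.

\section{Estimators, selection rule and oracle inequality.}\label{sec:est}

\subsection{Family of estimators.}
Fix an integer $b>\max_j\beta_j$. We use the kernels of \cite{CGL2}:
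$$
\cK(x)=\prod_{j=1}^d\sum_{i=1}^b(-1)^{i+1}\binom bi\frac1i\,\mathrm 1_{[-1/2,1/2]}\Big(\frac{x_j}i\Big),\qquad T=2\cK-\cK\star\cK .
$$
The function $T$ is even, bounded and supported in $[-b,b]^d$. For $h\in(0,1]^d$ put $V_h=\prod_jh_j$ and
$$
\cE_h(f)=\frac1{V_h}\iint T\Big(\frac{x-y}h\Big)f(x)f(y)\,\rd x\,\rd y,\qquad B_h=V_h^{-1}\cK(\cdot/h)\star f-f .
$$

\head{Bias.}
We take two facts from \cite[Lemma 1, Proposition 1 and Section 5.2]{CGL2}; see also \cite{GL2}. The first holds for every square-integrable density and the second for $f\in\bF$:
\begin{equation}\label{eq:bias}
\|f\|_2^2-\cE_h(f)=\|B_h\|_2^2,\qquad \|B_h\|_2^2\lesssim\max_jh_j^{\beta_jp_j}.
\end{equation}
For $V\in(0,1]$ let $h(V)$ have coordinates $V^{\upsilon/(\beta_jp_j)}$. Then $V_{h(V)}=V$ and $\|B_{h(V)}\|^2_2\lesssim V^\upsilon$ on $\bF$. Note that $\upsilon(1-z)=z$.

\head{Cells.}
Partition $\bR^d$ into a regular grid of half-open cells $\Pi$ with sides $(b+1)h_j$. Let $\Pi^*$ be the union of $\Pi$ and its $3^d-1$ neighbours. Let $N_\Pi$ and $N^*_\Pi$ be the numbers of observations in $\Pi$ and $\Pi^*$, and set
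$$
Z_\Pi=\sum_{i:\,X_i\in\Pi}\ \sum_{l\ne i}T\Big(\frac{X_i-X_l}h\Big).
$$
This variable depends only on the observations in $\Pi^*$, and
\begin{equation}\label{eq:Z}
|Z_\Pi|\le\|T\|_\infty N_\Pi(N^*_\Pi-1).
\end{equation}
Up to the factor $1-1/n$, the usual kernel $U$-statistic is $(n^2V_h)^{-1}\sum_\Pi Z_\Pi$. We modify it in two ways.

\head{Trimmed statistic.}
Let $\kappa=2\cdot3^d(2d+7)$. Delete from $\sum_\Pi Z_\Pi$ the $\lceil\kappa t\rceil$ terms of largest absolute value, breaking ties by a fixed rule, and divide by $n^2V_h$. The result is denoted by $S^{\rm tr}_{h,t}$.

\head{Damped statistic.}
Fix $\eta>0$ and put $m_0=\lceil2+1/\eta\rceil$, $m=2\cdot3^dm_0+1$. For $K\ge2$ define
$$
k=4m\Big(1+\frac t{\ln n}\Big),\qquad
D=\min\Big\{1+\Big\lfloor\frac{K-2}m\Big\rfloor,\ \Big\lfloor\sqrt{\frac k{4m}}\Big\rfloor\Big\},\qquad a=\frac k{D^2}.
$$
Then $a\ge4m$ and $a\asymp1+k/K^2$. With $\cT_D$ the Chebyshev polynomial of degree $D$, introduce the polynomials
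$$
w_0(x)=\frac{1-\cT_D(1-2x/k)}{2D^2x/k},\qquad
w(x)=1-\prod_{i=0}^{m-1}\Big(1-\frac{w_0(x)}{w_0(i)}\Big).
$$
We shall see that $w_0(i)\ge1/2$ for $0\le i<m$. Set
$$
S^{(K)}_{h,t}=\frac1{n^2V_h}\sum_\Pi w(N^*_\Pi)\,Z_\Pi .
$$
The degree of $w$ is at most $m(D-1)\le K-2$, so $S^{(K)}_{h,t}$ has order at most $K$. For $K=2$ we have $w\equiv1$ and recover the kernel statistic.

\subsection{Selection rule and oracle inequality.}
Let $\cH_n$ consist of all $h\in\{1,\frac12,\frac14,\ldots\}^d$ with $2^{-d}n^{-2}\le V_h\le n^{-1}$. Put $t'=t+\ln|\cH_n|$ and
$$
\widehat N_t=\max_{h\in\cH_n}\Big\{\big(S^{\rm tr}_{h,t'}\big)_+^{1/2}-\delta_h\Big\},\qquad
\delta_h=C_*\Big[\frac{t'}{n^2V_h}\Big]^{1/2},
$$
where $C_*=C_*(Q,b,d)$ is the constant of Proposition \ref{prop:trim} below.

\begin{theorem}\label{th:oracle}
For any $t\ge1$ and any density $f\in\bB_\infty(Q)$, with probability at least $1-e^{-t}$,
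$$
0\le\|f\|_2-\widehat N_t\le\min_{h\in\cH_n}\big\{\|B_h\|_2+2\delta_h\big\}.
$$
\end{theorem}

\section{High confidence estimation of $\bL_2$-norm of smooth bounded densities.}\label{sec:main}

\head{Anisotropic Nikolskii class.}
Let $\Delta^b_{y,j}$ be the difference operator of order $b$ with step $y$ in the $j$-th variable. A function $f$ belongs to $\mathbb N_{\vec r,d}(\vec\beta,\vec L)$ if
$$
\|f\|_{r_j}\le L_j,\qquad\|\Delta^b_{y,j}f\|_{r_j}\le L_j|y|^{\beta_j},\qquad y\in\bR,\quad j=1,\ldots,d .
$$
We assume that $L_j\ge1$ whenever $r_j=1$, since otherwise the class contains no density.

\subsection{Main results. Arbitrary estimators.}
Set
$$
\psi_n(t)=\big(\sqrt t/n\big)^z+\sqrt{t/n}.
$$

\begin{theorem}\label{th:all}
Uniformly in $1\le t\le n$,
$$
\cD_n(t)\asymp\psi_n(t),\qquad \cD_n[\widehat N_t,t]\lesssim\psi_n(t+\ln\ln n).
$$
\end{theorem}

The estimator $\widehat N_t$ uses $Q$ and $b$, but not $\vec\beta$, $\vec r$ or $\vec L$. At any prescribed level $t\ge\ln\ln n$ it is therefore optimally adaptive to these parameters. Under quadratic risk no estimator has this property \cite{CGL1}.

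\subsection{Main results. Statistics of a given order.}

\begin{theorem}\label{th:order}
Let $z<1/2$ and $\eta>0$. Uniformly in $1\le t\le n$ and $2\le K\le n$,
$$
\varphi_{n,K}(t)+\sqrt{t/n}\ \lesssim\ \cD_{n,K}(t)\ \lesssim\ \varphi_{n,K}(t)+n^{2\eta}\sqrt{t/n}.
$$
The upper bound is attained by $|S^{(K)}_{h,t}|^{1/2}$ with a suitable $h$.
\end{theorem}

The ratio of $(\sqrt t/n)^z$ to $\sqrt{t/n}$ equals $(n^{1-2z}/t^{1-z})^{1/2}$. Taking $\eta$ small enough, we obtain the answer to our question.

\begin{corollary}\label{cor:order}
Let $z<1/2$ and $0<\theta<\frac{1-2z}{1-z}$. Then (\ref{eq:main}) holds uniformly in $1\le t\le n^\theta$ and $2\le K\le n$. For sequences $t=t_n$ and $K=K_n$ in this range,
$$
\cD_{n,K}(t)\asymp\cD_n(t)\quad\Longleftrightarrow\quad K\gtrsim\frac{\sqrt t}{\ln n}.
$$
In particular, order two suffices if and only if $t=O(\ln^2n)$.
\end{corollary}

For example, at $t=n^\theta$ the minimax deviation is of order $n^{-z(1-\theta/2)}$. The best statistic of any fixed order gives only $n^{-z(1-\theta)}(\ln n)^{-z}$.

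\begin{remark}
The form of $\varphi_{n,K}$ has an informal explanation. On an event of probability $e^{-t}$, about $k\approx t/\ln n$ observations can gather in a few cells. A polynomial of degree $K$ that is bounded on $[0,k]$ needs an interval of length about $k/K^2$ to drop from one to zero. So it cannot discount clusters of that size, and these produce about $k^2/K^2$ false close pairs. This has to be compared with the $t$ pairs that no estimator can tell from noise.
\end{remark}

\head{Open problem.}
Theorem \ref{th:order} determines $\cD_{n,K}(t)$ up to constants whenever $\varphi_{n,K}(t)$ exceeds $\sqrt{t/n}$ by a fixed power of $n$. Elsewhere it does so only up to a factor $n^{o(1)}$. \textsf{Find the exact order of $\cD_{n,K}(t)$ in the remaining zone.}

\section{Upper functions for trimmed and damped $U$-statistics.}\label{sec:upper}

The upper bounds rest on two inequalities, proved in Section \ref{sec:proof-upper}. Neither requires smoothness.

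\begin{proposition}\label{prop:trim}
There is $C_*=C_*(Q,b,d)$ such that, for any $t\ge1$, any density $f\in\bB_\infty(Q)$ and any $h$ with $nV_h\le1$,
$$
\bP_f\Big\{\big|S^{\rm tr}_{h,t}-\cE_h(f)\big|>C_*\|f\|_2\Big[\frac t{n^2V_h}\Big]^{1/2}\Big\}\le e^{-t}.
$$
\end{proposition}

\begin{proposition}\label{prop:damp}
Let $1\le t\le n$, $2\le K\le n$ and $u=t+t^2(K\ln n)^{-2}$. There is $C=C(Q,b,d,\eta)$ such that, for any density $f\in\bB_\infty(Q)$ and any $h$ with $nV_h\le(u/t)n^{-4\eta}$,
$$
\bP_f\Big\{\big|S^{(K)}_{h,t}-\cE_h(f)\big|>C\|f\|_2\Big[\frac u{n^2V_h}\Big]^{1/2}+\frac{Cu}{n^2V_h}\Big\}\le e^{-t}.
$$
\end{proposition}

\begin{remark}
For $K=2$, Proposition \ref{prop:damp} replaces the term $t^2/(n^2V_h)$ given by \cite{GLZ,HRB} with $(t+t^2/\ln^2n)/(n^2V_h)$. For $t\asymp\ln n$ this is the gain found in \cite{CGL2}, here without splitting the sample.
\end{remark}

\section{Proof of main results.}

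We shall use the following implication, valid for $A\ge0$ and $\delta>0$:
\begin{equation}\label{eq:root}
|S-A^2|\le A\delta+\delta^2\quad\Longrightarrow\quad\big||S|^{1/2}-A\big|\le2\delta .
\end{equation}
It holds because $||S|^{1/2}-A|$ is bounded both by $|S-A^2|/A$ and by $|S-A^2|^{1/2}$.

The lower bounds require two lemmas, proved in Section \ref{sec:lemmas}. Given $\lambda>0$ and densities $g,\phi_1,\ldots,\phi_M$, write, for $x\in\bR^M$,
$$
f_x=\Big(1-\frac1n\sum_{l=1}^Mx_l\Big)g+\frac1n\sum_{l=1}^Mx_l\phi_l,\qquad s(x)=\frac1{M\lambda^2}\sum_{l=1}^Mx_l^2,
$$
and let $f_*=f_{(\lambda,\ldots,\lambda)}$. Note that $\int f_x=1$ for every $x$.

\begin{lemma}\label{lem:family}
(i) The set $\bF$ contains densities $g_1,g_2$ with disjoint supports and $\|g_1\|_2>\|g_2\|_2$.

(ii) Let $z<1/2$. There is $c>0$ with the following property. For any $0<\mu\le cn^2$ one can find an even integer $M$, numbers $\lambda,\e>0$ and densities $g,\phi_1,\ldots,\phi_M$ with disjoint supports such that
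$$
\e\asymp(\sqrt\mu/n)^z,\qquad M\lambda^2\le\mu,\qquad M\lambda\le\frac n4,\qquad\frac\mu n\lesssim\lambda\lesssim\frac\mu{n\e^2},
$$
and, for all $x\in[0,2\lambda]^M$,
$$
f_x\in\bF,\qquad\big|\|f_x\|_2-\e\sqrt{s(x)}\big|\le10^{-3}\e .
$$
\end{lemma}

\begin{lemma}\label{lem:priors}
Let $D\ge1$ be an integer, $0<\lambda\le a/6$ and $y_i=ai^2$, $i=1,\ldots,D$. There are probability measures $\pi_+$ on $\{0,2\lambda,y_1,\ldots,y_D\}$ and $\pi_-$ on $\{\lambda,y_1,\ldots,y_D\}$ which have the same moments up to order $D$ and satisfy
$$
\pi_+(2\lambda)\ge3/8,\qquad\pi_\pm(y_i)\le8\lambda^2y_i^{-2}e^{-i^2/(2D)} .
$$
\end{lemma}

\subsection{Proof of Theorem \ref{th:oracle}.}
Put $A=\|f\|_2$. By Proposition \ref{prop:trim}, (\ref{eq:bias}) and the union bound, with probability at least $1-e^{-t}$,
$$
A^2-\|B_h\|_2^2-A\delta_h\le S^{\rm tr}_{h,t'}\le A^2+A\delta_h,\qquad\forall h\in\cH_n .
$$
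The right inequality gives $\widehat N_t\le A$. If $A\ge\|B_h\|_2+\delta_h$, the left one gives
$$
S^{\rm tr}_{h,t'}\ge A(A-\|B_h\|_2-\delta_h)\ge(A-\|B_h\|_2-\delta_h)^2 .
$$
Hence $(S^{\rm tr}_{h,t'})_+^{1/2}\ge A-\|B_h\|_2-\delta_h$ in all cases, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:all}.}

\step1 Take $V=\min\{n^{-1},(t/n^2)^{1-z}\}$ and $h=h(V)$. Then
$$
V^\upsilon+\frac t{n^2V}\lesssim\psi_n^2(t).
$$
Proposition \ref{prop:trim}, (\ref{eq:bias}) and (\ref{eq:root}) show that $\cD_n(t)\lesssim\psi_n(t)$.

Now make the same choice with $t'$ in place of $t$, and round each $h_j$ down to a power of $1/2$. The result lies in $\cH_n$. Since $\ln|\cH_n|\lesssim\ln\ln n$, Theorem \ref{th:oracle} gives the bound for $\widehat N_t$.

\step2 For the lower bound we use the classical second moment argument. Let $f_0\in\bF$, and let $\bar\bP$ be a mixture of laws $\bP_f$ with $f\in\bF$ and $\|f\|_2\ge\|f_0\|_2+\Delta$. Then
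\begin{equation}\label{eq:two}
\bE_{f_0}\big(\rd\bar\bP/\rd\bP_{f_0}\big)^2\le e^{t/20}\quad\Longrightarrow\quad\cD_n(t)\ge\Delta/2 .
\end{equation}
Indeed, suppose that $\cD_n[\widetilde N,t]<\Delta/2$. The event $\{\widetilde N>\|f_0\|_2+\Delta/2\}$ then has probability at most $e^{-t}$ under $\bP_{f_0}$ and at least $1-e^{-t}$ under $\bar\bP$. The Cauchy--Schwarz inequality gives $(1-e^{-t})^2\le e^{-19t/20}$, which is false for $t\ge1$.

\step3 Apply (\ref{eq:two}) to $f_0=(g_1+g_2)/2$ and $f=f_0+\alpha(g_1-g_2)$ with $\alpha=\sqrt{t/(80n)}$. Both lie in the convex set $\bF$. The second moment equals $(1+4\alpha^2)^n\le e^{t/20}$, and $\|f\|_2-\|f_0\|_2\gtrsim\alpha$. Thus $\cD_n(t)\gtrsim\sqrt{t/n}$, which completes the proof if $z\ge1/2$.

\step4 Let $z<1/2$ and apply Lemma \ref{lem:family} with $\mu=t/20$. Take $f_0=f_*$. Let $\bar\bP$ correspond to $x_{2l-1}=\lambda(1+\sigma_l)$ and $x_{2l}=\lambda(1-\sigma_l)$, where the $\sigma_l$ are independent symmetric signs. Here $s(x)=2$, so we may take $\Delta=\e/3$. If $\sigma'$ is an independent copy of $\sigma$, the second moment equals
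$$
\mathrm E\Big(1+\frac{2\lambda}n\sum_{l=1}^{M/2}\sigma_l\sigma'_l\Big)^n\le[\cosh(2\lambda)]^{M/2}\le e^{M\lambda^2}\le e^{t/20}.
$$
Hence $\cD_n(t)\gtrsim(\sqrt t/n)^z$. \qed

\subsection{Proof of Theorem \ref{th:order}. Upper bound.}
Take $h=h(V)$, where
$$
V=\min\big\{(u/n^2)^{1-z},\ (u/t)n^{-1-4\eta}\big\}\le1 .
$$
Then $V^\upsilon+u/(n^2V)\lesssim(u/n^2)^z+n^{4\eta}t/n$, and $(u/n^2)^z\asymp\varphi^2_{n,K}(t)$. It remains to apply Proposition \ref{prop:damp}, (\ref{eq:bias}) and (\ref{eq:root}). \qed

\subsection{Proof of Theorem \ref{th:order}. Lower bound.}
We first show that an estimator which is accurate with probability $1-e^{-t}$ stays accurate when a mass of order $t/(n\ln n)$ is added to some cells. We then use this mass to match the moments of two priors under which the norms differ.

Since $\cD_{n,K}\ge\cD_n$, Theorem \ref{th:all} allows us to assume that
\begin{equation}\label{eq:regime}
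t\ge C_0K^2\ln^2n,\qquad\Big(\frac t{Kn\ln n}\Big)^z\ge\sqrt{\frac tn},
\end{equation}
where $C_0$ is a large absolute constant. Within this proof put
$$
D=2K,\qquad k=\frac t{100\ln n},\qquad a=\frac k{8D^2},\qquad\mu=\frac{ka}{64}.
$$
Then $1\le\mu\le n^2/\ln^2n$. Apply Lemma \ref{lem:family} with this $\mu$. By (\ref{eq:regime}),
$$
\e\asymp\Big(\frac t{Kn\ln n}\Big)^z,\qquad\lambda\gtrsim\frac1n,\qquad\frac\lambda a\lesssim\frac k{n\e^2}\lesssim\frac1{\ln n}.
$$
In particular $\lambda\le a/6$ and $2+k/\lambda\le n^3$.

Suppose that $\cD_n[\,|S|^{1/2},t]<10^{-3}\e$ for some $S$ of order at most $K$. We shall derive a contradiction. The statistic $H=S^2/\e^4$ has order at most $D$. Since $s\le4$ on $[0,2\lambda]^M$, Lemma \ref{lem:family} gives
\begin{equation}\label{eq:acc}
\bP_{f_x}\big\{|H-s^2(x)|>1/10\big\}\le e^{-t},\qquad\forall x\in[0,2\lambda]^M .
\end{equation}

\step1 \emph{Reduction to bounded kernels.} For $v\in(\bR^d)^n$, let $H^v_I$ be the value of $H$ when each $X_i$, $i\notin I$, is replaced by $v_i$. M\"obius inversion gives
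\begin{equation}\label{eq:mobius}
H=\sum_{|J|\le D}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}H^v_I .
\end{equation}
The sets $J$ with $|J|>D$ do not contribute, because each summand of $H$ is free of some variable indexed by $J$. There are at most $(3n)^D$ terms in (\ref{eq:mobius}).

By (\ref{eq:acc}), $\bP_{f_*}(|H|>2)\le e^{-t}$. Averaging over $v$ drawn from $\bP_{f_*}$, we find a point $v$ such that
$$
\sum_{|I|\le D}\bP_{f_*}\big(|H^v_I|>2\big)\le(3n)^De^{-t}.
$$
Fix this $v$, and let $H'$ be the right-hand side of (\ref{eq:mobius}) with every $H^v_I$ projected onto $[-2,2]$. Each $H^v_I$ depends on at most $D$ observations. Hence, for any density $f'\le n^3f_*$,
\begin{equation}\label{eq:clip}
|H'|\le2(3n)^D,\qquad\bP_{f'}(H'\ne H)\le(3n^4)^De^{-t}.
\end{equation}
For every $x\in\bR^M$ let $\Phi(x)$ be the integral of $H'$ against $f_x^{\otimes n}$, which may change sign. Since $\int f_x=1$ and $H'$ has order at most $D$, the function $\Phi$ is a polynomial of degree at most $D$.

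\step2 \emph{Small perturbations.} Let $\bar x\in[0,2\lambda]^M$ and $\xi\in[0,\infty)^M$ be such that $\bar x_l=\lambda$ whenever $\xi_l>0$. Write $|\xi|=\sum_l\xi_l$. We claim that
\begin{equation}\label{eq:small}
|\xi|\le k\quad\Longrightarrow\quad\big|\Phi(\bar x+\xi)-s^2(\bar x)\big|\le1/5 .
\end{equation}

Put $f=f_{\bar x}$ and $f'=f_{\bar x+\xi}$. Since $2M\lambda+k\le n$, the function $f'$ is a density, and $f'\le n^3f_*$. Moreover $f'\le(1+\gamma)f$, where $\gamma=\xi_l/\lambda$ on the support of $\phi_l$ and $\gamma=0$ elsewhere. We have $1+\gamma\le n^3$ and $\int\gamma f\le k/n$.

Let $\alpha=1/(3\ln n)$. The mean value theorem gives $(1+\gamma)^{1+\alpha}\le1+2e\gamma$. By H\"older's inequality, any event $E$ with $\bP_f(E)\le e^{-t}$ therefore satisfies
$$
\bP_{f'}(E)\le\Big(1+\frac{2ek}n\Big)^{\frac n{1+\alpha}}e^{-\frac{\alpha t}{1+\alpha}}\le\exp\Big\{2ek-\frac t{6\ln n}\Big\}\le e^{-t/(10\ln n)}.
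$$
Applying this to the event in (\ref{eq:acc}) and using (\ref{eq:clip}), we get
$$
\big|\bE_{f'}H'-s^2(\bar x)\big|\le\frac1{10}+18(3n)^D\Big[e^{-t/(10\ln n)}+(3n^4)^De^{-t}\Big].
$$
By (\ref{eq:regime}), $t/\ln n\ge C_0D\ln n$. So the right-hand side is at most $1/5$ for $C_0$ large, and (\ref{eq:small}) follows.

\step3 \emph{Large perturbations.} Let $\bar x,\xi$ be as above, but with $\rho=|\xi|/k>1$. The polynomial $\tau\mapsto\Phi(\bar x+\tau\xi)-s^2(\bar x)$ has degree at most $D$. By (\ref{eq:small}) it is bounded by $1/5$ on $[0,1/\rho]$. The extremal property of Chebyshev polynomials bounds its absolute value at $\tau=1$ by
$$
\tfrac15\cT_D(2\rho-1)\le\tfrac15(4\rho)^D\le\tfrac15e^{2D\rho}\le\tfrac15e^{4D\rho-2D}.
$$
Thus, whatever the size of $\xi$,
\begin{equation}\label{eq:large}
\big|\Phi(\bar x+\xi)-s^2(\bar x)\big|\le\tfrac15\big(1+e^{-2D}e^{4D|\xi|/k}\big).
\end{equation}

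\step4 \emph{Two priors.} Let $\mathrm E_\pm$ denote expectation when $x_1,\ldots,x_M$ are independent with the law $\pi_\pm$ of Lemma \ref{lem:priors}. Since the moments match,
\begin{equation}\label{eq:equal}
\mathrm E_+\Phi(x)=\mathrm E_-\Phi(x).
\end{equation}
Put $\bar x_l=x_l$ if $x_l\le2\lambda$ and $\bar x_l=\lambda$ otherwise, and let $\xi=x-\bar x$. We have $4Dy_i/k=i^2/(2D)$. Using $e^y-1\le ye^y$ and $\sum_i1/y_i\le2/a$, we obtain
$$
\ln\mathrm E_\pm e^{4D|\xi|/k}\le M\sum_{i=1}^D\pi_\pm(y_i)\big(e^{4Dy_i/k}-1\big)
\le\frac{32DM\lambda^2}k\sum_{i=1}^D\frac1{y_i}\le\frac{64D\mu}{ka}=D .
$$
Hence (\ref{eq:large}) gives $|\mathrm E_\pm\Phi(x)-\mathrm E_\pm s^2(\bar x)|\le2/5$. By (\ref{eq:equal}),
$$
\mathrm E_+s^2(\bar x)-\mathrm E_-s^2(\bar x)\le4/5 .
$$
On the other hand, $s(\bar x)=1$ under $\pi_-$, while $\mathrm E_+s(\bar x)\ge4\pi_+(2\lambda)\ge3/2$. The same difference is therefore at least $9/4-1=5/4$.

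This contradiction shows that $\cD_{n,K}(t)\ge10^{-3}\e$. Together with Theorem \ref{th:all}, it proves the lower bound. \qed

\subsection{Proof of technical lemmas.}\label{sec:lemmas}

\head{Proof of Lemma \ref{lem:family}.}
Fix an infinitely differentiable density $\phi$ with compact support in $(0,1)^d$.

\step1 For $R\ge1$, let $g$ be a translate of $R^{-d}\phi(\cdot/R)$. Then
$$
\|g\|_r=R^{-d(1-1/r)}\|\phi\|_r,\qquad\|\Delta^b_{y,j}g\|_{r_j}\lesssim\min(1,|y|/R)^b\le R^{-\beta_j}|y|^{\beta_j}.
$$
For $R$ large, $g$ satisfies the constraints defining $\bF$ with $\vec L/2$ and $Q/2$. The only exception is the constraint $\|\cdot\|_1\le L_j$ for $r_j=1$, which every density satisfies. Two large values of $R$ and suitable translations give (i).

\step2 In (ii) we have $\upsilon<1$. Define $V$ by $n^2V^{1+\upsilon}=\mu$, and let $h=h(V)$. For a small constant $c_0\le1/4$ put
$$
(A,W)=\begin{cases}(c_0V^\upsilon,\ V^{-\upsilon}),&\vec r\in[2,\infty]^d,\\ (c_0,\ V^\upsilon),&\text{otherwise}.\end{cases}
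$$
In both cases
$$
AW^{1/r_j}=c_0h_j^{\beta_j},\qquad A^2W=c_0^2V^\upsilon,\qquad AW\le c_0,\qquad c_0V^\upsilon\le A\le c_0 .
$$
If $c$ is small, then $W/V\ge V^{\upsilon-1}\ge2$, so there is an even $M$ with $W/2\le MV\le W$. Let $\phi_1,\ldots,\phi_M$ be translates of $V^{-1}\phi(\cdot/h)$ with disjoint supports, and set
$$
\lambda=nAV,\qquad\e^2=\|\phi\|_2^2A^2MV\asymp V^\upsilon=(\mu/n^2)^z .
$$
The stated relations between $M$, $\lambda$, $\mu$ and $\e$ follow at once.

For $x\in[0,2\lambda]^M$ let $F=n^{-1}\sum_lx_l\phi_l$. Then $\|F\|_2=\e\sqrt{s(x)}$, $\|F\|_1\le1/2$, $\|F\|_\infty\le Cc_0$ and $\|F\|_{r_j}\le Cc_0$. Also
$$
\|\Delta^b_{y,j}F\|_{r_j}\le CAW^{1/r_j}\min(1,|y|/h_j)^b\le Cc_0|y|^{\beta_j}.
$$
Here $C$ does not depend on $c_0$. Take $g$ as in $\mathbf{1^0}$, supported away from the $\phi_l$, with $R$ so large that $\|g\|_2\le10^{-3}\e$. For $c_0$ small enough, $f_x\in\bF$, and $|\|f_x\|_2-\|F\|_2|\le\|g\|_2$. \qed

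\head{Proof of Lemma \ref{lem:priors}.}
On the $D+3$ nodes $0,\lambda,2\lambda,y_1,\ldots,y_D$ define the signed measure
$$
\omega(x)=2\lambda^2\prod_{l=1}^D(-y_l)\Big/\prod_{x'\ne x}(x-x'),
$$
where $x'$ runs over the nodes. It is a multiple of the divided difference, so it annihilates all polynomials of degree at most $D+1$. Direct computation gives $\omega(0)=1$, $\omega(\lambda)<0$ and $\omega(2\lambda)\ge1$. Next,
$$
\prod_{l\ne i}\frac{y_l}{|y_l-y_i|}=\frac{2(D!)^2}{(D-i)!\,(D+i)!}=2\prod_{l=1}^i\Big(1-\frac{2l-1}{D+l}\Big)\le2e^{-i^2/(2D)},
$$
and therefore
$$
|\omega(y_i)|\le\frac{4\lambda^2e^{-i^2/(2D)}}{(y_i-\lambda)(y_i-2\lambda)}\le16\lambda^2y_i^{-2}e^{-i^2/(2D)}.
$$
In particular $\sum_i|\omega(y_i)|\le1/2$. The positive and negative parts of $\omega$ have the same mass, which lies between $2$ and $\omega(2\lambda)+3/2$. Dividing them by this mass gives $\pi_+$ and $\pi_-$. \qed

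\section{Proof of the results from Section \ref{sec:upper}.}\label{sec:proof-upper}

In this section $V=V_h$, $G=T(\cdot/h)$ and $\nu=n^2V\|f\|_2^2$.

\subsection{Probabilistic background.}
We use Freedman's inequality \cite{Fr}. If $\zeta_i$ are martingale differences with $|\zeta_i|\le B$, and $\Sigma$ is the sum of their conditional variances, then for all $x,v>0$
$$
\mathrm P\Big\{\Big|\sum_i\zeta_i\Big|\ge x,\ \Sigma\le v\Big\}\le2\exp\Big\{-\frac{x^2}{2v+2Bx/3}\Big\}.
$$
For independent summands this is Bernstein's inequality.

Let $\mathbf P$ and $\mathbf E$ refer to a Poisson process with intensity $nf$, used in place of the sample. The following comparison is standard; cf.\ \cite{GMZ}.

\begin{lemma}\label{lem:poisson}
For any event $E$ determined by the unordered sample, $\bP_f(E)\le e\sqrt n\,\mathbf P(E)$. If $E$ depends only on the points in a set of $f$-measure at most $2/3$, then $\bP_f(E)\le5\,\mathbf P(E)$.
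\end{lemma}

\begin{proof}
The sample is the process conditioned to have $n$ points, and this condition has probability at least $1/(e\sqrt n)$. In the second case, the number of points outside the set is independent of $E$ and is Poisson with mean at least $n/3$. It takes any given value with probability at most $\sqrt{3/n}$, and $e\sqrt3<5$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:trim}.}

\step1 Let $\lambda^*_\Pi=n\int_{\Pi^*}f$. Then $\lambda^*_\Pi\lesssim1$, and $\sum_\Pi(\lambda^*_\Pi)^2\lesssim\nu$ by the Cauchy--Schwarz inequality. A Poisson variable $N$ with mean $\lambda$ satisfies $\mathbf EN^2(N-1)^2=\lambda^4+4\lambda^3+2\lambda^2$. By (\ref{eq:Z}) and the Mecke formula,
$$
\sum_\Pi\mathbf EZ_\Pi^2\le\sigma^2:=C\nu,\qquad\sum_\Pi\mathbf EZ_\Pi=n^2V\cE_h(f).
$$
Let $\tau=\sigma/\sqrt t$, and let $\bar Z_\Pi$ be the projection of $Z_\Pi$ onto $[-\tau,\tau]$. Then
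\begin{equation}\label{eq:cheb}
\sum_\Pi\mathbf P(|Z_\Pi|>\tau)\le t,\qquad\sum_\Pi\mathbf E|Z_\Pi-\bar Z_\Pi|\le\sigma\sqrt t .
\end{equation}

\step2 Divide the cells into $3^d$ classes according to their grid indices modulo $3$. Within a class the sets $\Pi^*$ are disjoint, and each has $f$-measure at most $C/n\le1/3$. So each class splits into two groups such that, in each group, the sets $\Pi^*$ have total measure at most $2/3$.

Within a group the variables $Z_\Pi$ are independent under $\mathbf P$. Put $A=2d+5$. By (\ref{eq:cheb}) and the inequalities of Chernoff and Bernstein, outside an event of $\mathbf P$-probability at most $3e^{-At}$ the cells of the group satisfy
$$
\#\{\Pi:|Z_\Pi|>\tau\}\le(A+2)t,\qquad\Big|\sum_\Pi(\bar Z_\Pi-\mathbf E\bar Z_\Pi)\Big|\lesssim\sigma\sqrt t .
$$
By Lemma \ref{lem:poisson}, these bounds hold for all groups outside an event of $\bP_f$-probability at most $30\cdot3^de^{-At}\le e^{-t}$.

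\step3 When they hold, at most $\kappa t$ cells have $|Z_\Pi|>\tau$, and all of these are deleted. The trimmed sum then differs from $\sum_\Pi\bar Z_\Pi$ by at most $\lceil\kappa t\rceil\tau\lesssim\sigma\sqrt t$. Together with (\ref{eq:cheb}), this gives $n^2V|S^{\rm tr}_{h,t}-\cE_h(f)|\lesssim\sqrt{\nu t}$, as required. \qed

\subsection{Proof of Proposition \ref{prop:damp}.}
Let $m_0,m,k,D,a$ be as in Section \ref{sec:est}. Put $\rho=u/t$ and $\ell=m_0+\rho n^{-\eta}$. The definitions give
\begin{equation}\label{eq:sizes}
nV\le\rho n^{-4\eta},\qquad\ell\lesssim\rho\lesssim a,\qquad\rho\le1+\frac t{\ln n},\qquad ak\lesssim u .
\end{equation}
Call a cell $\Pi$ \emph{crowded} if $N_\Pi>\ell$. Call it \emph{bad} if $\Pi^*$ contains a crowded cell, and \emph{good} otherwise. Let $\Lambda$ be the number of observations in crowded cells. For a bad $\Pi$, the fullest cell of $\Pi^*$ is crowded. Hence
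\begin{equation}\label{eq:bad}
\sum_{\Pi\ {\rm bad}}N^*_\Pi\le9^d\Lambda .
\end{equation}

\step1 \emph{Crowded cells contain few points.} Let $\lambda_\Pi=n\int_\Pi f$. For an integer $i>\ell$, (\ref{eq:sizes}) gives $en^\eta\lambda_\Pi/i\le Cn^{-2\eta}\le n^{-\eta}\le1/2$. Since $\sum_\Pi\lambda_\Pi=n$,
$$
\ln\mathbf E\,n^{\eta\Lambda}\le\sum_\Pi\sum_{i>\ell}\Big(\frac{en^\eta\lambda_\Pi}i\Big)^i\le en^{1+\eta}\sum_{i>m_0}n^{-\eta(i-1)}\le2en^{1+\eta-\eta m_0}\le1 .
$$
By Markov's inequality and Lemma \ref{lem:poisson}, the event
$$
\Omega=\big\{\Lambda\le\eta^{-1}(1+t/\ln n)\big\}
$$
satisfies $\bP_f(\Omega^c)\le e^2n^{-1/2}e^{-t}\le e^{-t}/4$. On $\Omega$ we have $\Lambda\le k$ and $N^*_\Pi\le3^d\ell+\Lambda\le k$ for all $\Pi$.

\step2 \emph{The effect of the weights.} For $x=k\sin^2\vartheta$ we have $w_0(x)=\sin^2(D\vartheta)/(D\sin\vartheta)^2$. This formula and Markov's inequality for polynomials give, on $[0,k]$,
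$$
w_0(0)=1,\qquad0\le w_0(x)\le\min(1,a/x),\qquad|w_0'(x)|\le2/a .
$$
Since $a\ge4m$, it follows that $w_0(i)\ge1/2$ for $0\le i<m$. The definition of $w$ now shows that $w=1$ on $\{0,\ldots,m-1\}$ and
$$
|w(x)|\le\frac{2ma}x\quad(0<x\le k),\qquad|w(x)-1|\le\Big(\frac{4x}a\Big)^m\quad(m\le x\le k).
$$

A good cell has $N^*_\Pi\le3^d\ell$. So either $N^*_\Pi<m$ or $N^*_\Pi\le2\cdot3^d\rho n^{-\eta}$. In both cases $|w(N^*_\Pi)-1|\lesssim n^{-\eta m}\le n^{-2}$. Recall also that $\sum_\Pi|Z_\Pi|\lesssim n^2$. For a bad cell, (\ref{eq:Z}) gives $|w(N^*_\Pi)Z_\Pi|\lesssim aN_\Pi$ on $\Omega$. By (\ref{eq:sizes}) and (\ref{eq:bad}), on $\Omega$,
\begin{equation}\label{eq:s1}
\Big|n^2VS^{(K)}_{h,t}-\sum_{\Pi\ {\rm good}}Z_\Pi\Big|\lesssim1+a\Lambda\lesssim u .
\end{equation}

\step3 \emph{Passing to an adapted sum.} Let $\chi_i(x)=1$ if the cell of $x$ is good for the subsample $X_1,\ldots,X_{i-1}$, and let $\chi_i(x)=0$ otherwise. Note that $\chi_i=1$ on every cell that is good for the whole sample. Put
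$$
F_i(x)=\chi_i(x)\sum_{l<i}G(x-X_l),\qquad\text{so that}\quad\|F_i\|_\infty\lesssim\ell .
$$
Compare $2\sum_iF_i(X_i)$ with $\sum_{\Pi\ {\rm good}}Z_\Pi$. A pair of observations lying in good cells contributes equally to both sums. Any other pair that contributes to either sum is of one of two kinds.
\begin{itemize}
\item One point lies in a bad cell and the other in a good cell. A given point has at most $3^d\ell$ partners in good cells.
\item The later point $X_i$ lies in a bad cell and $\chi_i(X_i)=1$. Such a point has at most $3^d\ell$ earlier partners.
\end{itemize}
By (\ref{eq:sizes}) and (\ref{eq:bad}), on $\Omega$,
\begin{equation}\label{eq:s2}
\Big|\sum_{\Pi\ {\rm good}}Z_\Pi-2\sum_iF_i(X_i)\Big|\lesssim\ell\Lambda\lesssim u .
\end{equation}

\step4 \emph{The compensator.} Let $I=G\star f$ and $\bar I=|G|\star f$. Then $|I|\le\bar I\lesssim V$, and $\int\bar If\lesssim V\|f\|_2^2$ by Young's inequality. The conditional mean of $F_i(X_i)$ given the past is $\int F_if$. It differs from $\sum_{l<i}I(X_l)$ by at most $CV\sum_{\Pi\ {\rm bad}}N^*_\Pi$. Hence, on $\Omega$,
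\begin{equation}\label{eq:s3}
\Big|\sum_i\int F_if-\sum_l(n-l)I(X_l)\Big|\lesssim nV\Lambda\lesssim u .
\end{equation}

The independent variables $n\bar I(X_l)$ are bounded by $C\rho$. Their means sum to at most $C\nu$, and so their second moments sum to at most $C\rho\nu$. They dominate the variables $|(n-l)I(X_l)|$. Since $\rho t=u$, Bernstein's inequality shows that, with probability at least $1-e^{-t}/2$,
\begin{equation}\label{eq:s4}
\Big|2\sum_l(n-l)I(X_l)-n(n-1)V\cE_h(f)\Big|\lesssim\sqrt{\nu u}+u,\qquad n\sum_l\bar I(X_l)\lesssim\nu+u .
\end{equation}

\step5 \emph{The martingale.} The differences $F_i(X_i)-\int F_if$ are bounded by $C\rho$. When (\ref{eq:s4}) holds, the sum of their conditional variances is at most
$$
\sum_i\int F_i^2f\lesssim\ell\,n\sum_l\bar I(X_l)\lesssim\rho(\nu+u).
$$
By Freedman's inequality, outside a further event of probability at most $e^{-t}/4$,
\begin{equation}\label{eq:s5}
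\Big|\sum_i\Big(F_i(X_i)-\int F_if\Big)\Big|\lesssim\sqrt{\nu u}+u .
\end{equation}

Finally, $nV|\cE_h(f)|\lesssim nV\|f\|_2^2\lesssim\sqrt\nu$, so $n(n-1)$ may be replaced by $n^2$ in (\ref{eq:s4}). Combining (\ref{eq:s1})--(\ref{eq:s5}), we obtain
$$
n^2V\big|S^{(K)}_{h,t}-\cE_h(f)\big|\lesssim\sqrt{\nu u}+u
$$
with probability at least $1-e^{-t}$. This is the assertion of the proposition. \qed

\end{document}
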